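\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\val}[1]{[\![#1]\!]}
\newcommand{\Cand}{\mathit{Cand}}
\newcommand{\InvL}{\mathit{Inverse}^{+}_L}
\newcommand{\InvR}{\mathit{Inverse}^{+}_R}
\newcommand{\T}{\mathcal{T}}
\newcommand{\ty}[1]{\mathsf{#1}}
\newcommand{\gen}{\mathit{gen}}
\newcommand{\new}{\mathit{new}}
\newcommand{\old}{\mathit{old}}

\title{Inverse Lambda Algorithms for the Non-Erasing Typed ASP Lambda Calculus:
Completeness up to Order Five and Undecidability at Order Six}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
To learn the meaning of a word from the meaning of a sentence, one solves $F@G=H$ or $G@F=H$ for $F$. In the typed Answer Set Programming (ASP) lambda calculus of Baral, Dzifcak, Gonzalez and Gottesman, all three formulas are closed non-erasing ($\lambda I$) terms, equality is $\beta$-convertibility, and base types have order zero. Their completeness theorems cover $H$ of order at most two, with $G$ of order at most one in the first equation and at most two in the second. We give terminating, sound and complete algorithms for both equations when $G$ has order at most five and $H$ is arbitrary. We also show that five is the exact limit: both problems are undecidable for $G$ of order six and $H$ of order one. In the usual terminology of higher-order matching, $\beta$-matching with non-erasing instances and solutions is decidable at order five and undecidable at order six. The algorithms are finite searches, and we make no claim of efficiency.
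\end{abstract}

\section{Introduction}

A system that answers questions about English text has to turn sentences into a language in which it can reason, such as ASP. In the style of Montague \cite{Montague}, each word receives a $\lambda$-term, and the rule expressed by a sentence results from applying these terms to one another. A large lexicon cannot be written by hand. Baral et al.\ \cite{BDGG} therefore run the process backwards, using two algorithms of Gonzalez \cite{Gonzalez}. From the meaning $H$ of a phrase and the meaning $G$ of one of its parts, $\mathit{Inverse}_L$ looks for an $F$ with $F@G=H$, and $\mathit{Inverse}_R$ looks for an $F$ with $G@F=H$.

The completeness theorems of \cite{BDGG} require $H$ to have order at most two. They require $G$ to have order at most one for $\mathit{Inverse}_L$, and at most two for $\mathit{Inverse}_R$. Table~\ref{tab} shows how easily these bounds are passed. The subject is a quantifier of order two, and the verb takes the subject as its input. The missing entry is applied to the verb, so it has order four.

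\begin{table}[htb]
\centering
\begin{tabular}{llc}
Phrase & Meaning & Order\\ \hline
Penguins & $\lambda x.(x@X\leftarrow penguin(X).)$ & 2\\
do not & ??? & 4\\
fly & $\lambda q.\,q@(\lambda z.fly(z))$ & 3\\ \hline
Penguins do not fly & $\neg fly(X)\leftarrow penguin(X).$ & 0
\end{tabular}
\caption{A lexicon with one unknown entry.}\label{tab}
\end{table}

In this paper we ask \emph{how far completeness can be extended by any terminating algorithm}, and we answer the question exactly.

The inverse problems are forms of higher-order matching.\footnote{The matching literature gives base types order one and measures a problem by the order of its unknown. For $G@F=H$, our positive result is thus fifth-order matching and our negative result is sixth-order matching. The orders in this paragraph and the next follow that convention. Elsewhere we follow \cite{BDGG}.} Decision procedures modulo $\beta\eta$ have been published for the third order \cite{Dowek}, for the fourth order \cite{Padovani,CJ} and, over one base type, for all orders \cite{Stirling}. They allow solutions that erase their inputs, so they do not decide our problems. For instance, $(\lambda w.w@rocky)@F=tweety$ is solved only by $\lambda x.tweety$, which is not a formula. Matching modulo $\beta$ was proved undecidable by Loader \cite{Loader}, and again by Dudenhefner \cite{Dud}, through reductions that use erasing terms.

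Closer to our setting, Hustadt \cite{Hustadt} proposed the non-erasing calculus for matching and gave complete unification procedures for it. Matching is decidable for linear terms \cite{deGroote}, and when the number of occurrences of each bound variable in a solution is bounded in advance \cite{DW}. Formulas obey no such bound. We know of no earlier proof that non-erasing $\beta$-matching is decidable at the fifth order, or that it is undecidable at any order.

The paper makes the following contributions.
\begin{itemize}
\item From $H$ and a type $A$ of order at most four, we compute a finite set of formulas that contains a solution of every solvable equation $G@F=H$ with $F$ of type $A$. The set does not depend on $G$.
\item We obtain terminating and sound algorithms for both inverse problems that are complete for $G$ of order at most five and every $H$.
\item We prove both problems undecidable for $G$ of order six.
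\end{itemize}

Section 2 collects background, and Section 3 fixes the language and a finite interpretation of it. Section 4 defines the algorithms and Section 5 illustrates them. Section 6 states the theorems and describes their proofs, which are given in full in the two appendices.

\section{Background}

\subsection{Typed Lambda Calculus}

Types are built with $\to$ from finitely many base types, and $o$ always denotes a base type. The type $A_1\to\dots\to A_r\to o$ has \emph{arity} $r$. Base types have \emph{order} zero, and
\[order(A\to B)=\max(order(A)+1,\,order(B)).\]
The order of a term is that of its type.

Terms are built from typed variables and typed constants, together called \emph{symbols}. A symbol is \emph{functional} if its type is not a base type. We often write $MN$ for $M@N$, and we write $I$ for $\lambda z.z$ at any type. The sign $=$ between terms denotes $\beta$-convertibility, and $\equiv$ denotes identity up to bound names. ``Normal'' means $\beta$-normal. A \emph{$\lambda I$-term} is a term in which every abstractor binds at least one occurrence.

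We use the following standard facts; see \cite{BDS} for background.
\begin{enumerate}
\item[(F1)] Every term has a bound on the length of its $\beta$-reductions and a unique normal form. It also has a unique $\eta$-long normal form, its \emph{long form}, which depends only on its $\beta\eta$-class. In a normal term, the type of any subterm is part of the type of the term, of a constant or of a free variable.
\item[(F2)] Applied to a $\lambda I$-term, $\beta$-reduction and $\eta$-expansion give a $\lambda I$-term with the same constants and free variables. The number of occurrences of each of these does not decrease.
\item[(F3)] Let $N$ be $I:o\to o$, or a term of base type built by application from constants of order at most one. Then $M=_{\beta\eta}N$ implies $M=N$.
\end{enumerate}

The \emph{components} of a normal term are defined from the top down. The term itself is a component. A component $\lambda x.M$ has the child $M$. A component $sN_1\dots N_k$, with $s$ a symbol, has the children $N_1,\dots,N_k$. Children of components are components.

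\subsection{Groups and String Rewriting}

The undecidability proof uses two published results.
\begin{enumerate}
\item[(R1)] If $\Gamma$ is a finite simple non-abelian group, then every function $\Gamma^k\to\Gamma$ is given by a group word in its $k$ variables and the elements of $\Gamma$ \cite{MR}.
\item[(R2)] Given a finite alphabet $\Sigma$ with distinct letters $0,1$ and finitely many rules $ab\Rightarrow cd$, where $a,b,c,d\in\Sigma$, it is undecidable whether $0^n\Rightarrow^*1^n$ for some $n>0$ \cite[Lemma 3.3]{DR}; see also \cite[Section 2]{Dud}.
\end{enumerate}

\section{Typed ASP Lambda Calculus and a Finite Interpretation}

\begin{definition}[Formula]
A \emph{formula} is a closed $\lambda I$-term.
\end{definition}

We read the language of \cite{BDGG} as follows. Its base types are $\ty{e},\ty{a},\ty{l},\ty{g},\ty{d},\ty{h},\ty{t}$, and it may have constants of any type. Its \emph{constructors} are the connectives, the predicate and function symbols, and the four inclusions $\ty a\to\ty l$, $\ty l\to\ty g$, $\ty l\to\ty h$ and $\ty g\to\ty d$. We treat constructors as constants of order at most one that obey no equations. As in the examples of \cite{BDGG}, they may take variables as arguments. Inclusions are not printed, since at most one chain of them joins two given types.

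Constructors are meant to occur with all their arguments. This needs no separate treatment. If $G$ and $H$ have that property, replace each constructor $c$ in a solution by $\lambda\vec x.c\,\vec x$ and normalize. The replacement fixes $G$ and $H$ up to $=$, so the result is again a solution.

\subsection{The Interpretation Associated with $H$}

Let $H$ be a normal formula whose bound variables have distinct names. Let $P$ be the set of nodes of its syntax tree, in which applications are binary. For $p\in P$, let $H_p$ be the subterm at $p$, and let $V_p$ be the set of variables whose abstractors lie strictly above $p$. For a symbol $s$, let $\hat s$ be the set of leaves labelled $s$.

\begin{definition}[Values]
Put $D_o=\mathcal P(P)$. Let $D_{A\to B}$ be the disjoint union of $\mathcal P(P)$ and the set of functions $D_A\to D_B$. For $d\in D_A$, the relation $d\Vdash p$ requires that $H_p$ have type $A$, and is defined by recursion on $A$:
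\begin{itemize}
\item for a set $Y$, $Y\Vdash p$ iff $p\in Y$;
\item for a function $\varphi$, $\varphi\Vdash p$ iff $p$ is a node $\lambda x$ with child $q$ and $\varphi(\hat x)\Vdash q$.
\end{itemize}
Application is given by $\varphi\cdot d=\varphi(d)$ and
\[Y\cdot d=\{p: p\text{ is an application with children }p_1,p_2,\ p_1\in Y,\ d\Vdash p_2\}.\]
Under an assignment $\xi$ of values to variables, put $\val{x}_\xi=\xi(x)$, $\val{c}_\xi=\hat c$ and $\val{MN}_\xi=\val M_\xi\cdot\val N_\xi$. Let $\val{\lambda x.M}_\xi$ be the function $d\mapsto\val M_{\xi[x:=d]}$.
\end{definition}

Each $D_A$ is finite and computable. Induction on $M$ gives $\val{M[N/x]}_\xi=\val M_{\xi[x:=\val N_\xi]}$, so $\beta$-equal terms have equal values. The construction is a version without $\eta$ of the finite models that recognize a single term \cite{Statman,Salvati}.

\section{The Extended Inverse Lambda Operators}

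Fix $H$ and a type $A=A_1\to\dots\to A_r\to o$. We use the following notation.
\begin{itemize}
\item $\T$ is the set of all types that are part of $A$ or of the type of some $H_p$.
\item $a\ge1$ bounds the arities of the types in $\T$.
\item $h\ge1$ bounds the number of symbol occurrences in the long form of each $H_p$.
\item $K=|P|\sum_{k=0}^r\prod_{i=1}^k|D_{A_i}|$ and $W=K(a+1+2a^2h)+|\T|+2$.
\end{itemize}
Choose $W$ variables of each type in $\T$. A $\lambda I$-term is \emph{narrow} if it is written with these variables and the constants of $H$, and every subterm has a type $C$ or $C\to C'$ with $C,C'\in\T$. Narrow terms may contain redexes and may bind a name many times.

The \emph{profile} of a narrow term consists of its type, its set of free variables, and its value as a function of the values of these variables. There are finitely many profiles.

\begin{definition}[$\Cand(H,A)$]\leavevmode
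\begin{enumerate}
\item Start a list with the chosen variables and the constants of $H$.
\item While some application or abstraction of listed terms is narrow and has a profile not yet in the list, add it.
\item Return the normal forms of the listed closed terms of type $A$.
\end{enumerate}
\end{definition}

\begin{definition}[$\InvR(H,G)$]
Let $G$ have type $A\to C$, where $C$ is the type of $H$. Return an $F\in\Cand(H,A)$ with $G@F=H$. If there is none, return null.
\end{definition}

\begin{definition}[$\InvL(H,G)$]
Let $G$ have type $A_1\to\dots\to A_r\to o$. For every $p\in P$ and $0\le k\le r$ such that $H_p$ has type $A_{k+1}\to\dots\to A_r\to o$:
\begin{enumerate}
\item Replace the free variables of $H_p$ by fresh constants, obtaining $H_p^\circ$.
\item Look for $U_i\in\Cand(H_p^\circ,A_i)$ such that $G\,U_1\dots U_k=H_p^\circ$.
\item If they exist, turn the fresh constants back into variables and return $\lambda w.H[p:=w\,U_1\dots U_k]$. Here $w$ is fresh, and the subterm at $p$ is replaced under the abstractors above it.
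\end{enumerate}
If no pair $p,k$ succeeds, return null.
\end{definition}

\section{Examples}

\subsection{Example 1}
In Table~\ref{tab}, let $H$ be the meaning of the sentence and $G$ that of ``Penguins''. At the root of $H$ we have $G@(\lambda z.\neg fly(z))=H$. The corresponding left inverse is a meaning for ``do not fly'':
\[H'\equiv\lambda q.\,q@(\lambda z.\neg fly(z)).\]
Next let $G'$ be the meaning of ``fly''. The body of $H'$ equals $G'@U$ for $U\equiv\lambda y.\,q@(\lambda z.\neg\,y@z)$, in which $q$ is free. This gives the missing entry
\[\lambda w.\lambda q.\,w@(\lambda y.\,q@(\lambda z.\neg\,y@z)).\]

\subsection{Example 2}
Let $H\equiv tweety$ and $G\equiv\lambda w.\,w(\lambda k.\,kI)$, where $k:(\ty e\to\ty e)\to\ty e$. Then $G$ has order five. For every $n\ge1$, the equation $G@F=H$ has the solution
\[\lambda y.\,y(\lambda x_1.\,y(\lambda x_2.\cdots y(\lambda x_n.\,x_1(x_2(\cdots(x_n\,tweety))))\cdots)).\]
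So subterms of solutions can have arbitrarily many free variables. Here every $x_i$ receives the value $I$. The completeness proof shows that such variables are the only obstacle to narrowness when $F$ has order at most four.

\section{Correctness and Limits of the Inverse Algorithms}

Below, $G$ and $H$ are normal formulas given with their types, and solutions are required to be formulas.

\begin{theorem}[Termination and soundness]\label{t:sound}
Both algorithms terminate on inputs of every order. A non-null result $F$ of $\InvL(H,G)$ is a formula with $F@G=H$. A non-null result $F$ of $\InvR(H,G)$ is a formula with $G@F=H$.
\end{theorem}

\begin{theorem}[Completeness of $\InvL$]\label{t:left}
Let $G$ have order at most five, and let $H$ have any order. If $F@G=H$ has a solution, then $\InvL(H,G)$ returns one.
\end{theorem}

\begin{theorem}[Completeness of $\InvR$]\label{t:right}
Let the input type $A$ of $G$ have order at most four, as it does whenever $G$ has order at most five. Let $H$ have any order. If $G@F=H$ has a solution, then it has one in $\Cand(H,A)$, and so $\InvR(H,G)$ returns one.
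\end{theorem}

\begin{theorem}[Undecidability]\label{t:undec}
For $G$ of order six and $H$ of order one, solvability of $F@G=H$ and solvability of $G@F=H$ are both undecidable. This holds with the single base type $\ty e$ and constants of order at most one.
\end{theorem}

Appendix A proves the first three theorems. We first replace $G$ by at most $K$ equations $F\vec U=H_p$. This step follows Padovani's passage from matching to interpolation \cite{Padovani} and uses the induction of Milner's context lemma \cite{Milner}. The main new step is a counting argument. In each such equation, all but boundedly many free variables of any subterm of $F$ only ever receive the identity. These variables cannot be deleted, because every abstractor must bind something, but redexes let them share one name per type. A finite search then suffices, as in the automata of Comon and Jurski \cite{CJ} one order lower.

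Appendix B proves Theorem~\ref{t:undec}. Addressing the positions of a word by bound variables is due to Urzyczyn \cite{Urz}, and we follow its use in \cite{Dud}. Controlling the shape of a solution by an equation that is not $\eta$-expanded comes from \cite{Loader,Dud}. To avoid erasure we compute with permutations, an idea familiar from \cite{Barrington,Mairson}. This creates a new difficulty: a solution may multiply permutations, so its errors could cancel. We prevent this by making all state information come from one argument, which a further equation forces to occur exactly once.

\section{Conclusion}

For closed non-erasing formulas modulo $\beta$, both inverse problems have terminating, sound and complete algorithms up to order five of $G$, and neither has one at order six. The candidate sets are very large, and we have not determined the complexity of the decidable cases. The undecidability proof depends on the absence of $\eta$, so it does not settle the corresponding problem modulo $\beta\eta$.

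\appendix
\section{Proofs of Soundness and Completeness}

\subsection{Calls}

When a term with free variables in $V_p$ is evaluated, each $x\in V_p$ receives the value $\hat x$.

\begin{lemma}\label{l:model}
Let $U$ have the type of $H_p$ and free variables in $V_p$. Then $U=H_p$ iff $\val U\Vdash p$.
\end{lemma}
\begin{proof}
We may assume that $U$ is normal, and we use induction on $U$. For a symbol, the claim is the definition of $\hat s$. If $U\equiv U_1U_2$, then $U_1$ is headed by a symbol, so its value is a set. The claim follows from the definition of application and the induction hypothesis. If $U$ is an abstraction, both sides fail unless $p$ is a node $\lambda x$, say with child $q$. Since $x\notin V_p$, we can write $U\equiv\lambda x.U_0$ and apply the hypothesis to $U_0$ at $q$.
\end{proof}

\begin{definition}[Call]
A \emph{call} of a formula $F$ is a tuple $(p;U_1,\dots,U_k)$, $k\ge0$, where the $U_i$ are $\lambda I$-terms with free variables in $V_p$ and $F\,U_1\dots U_k=H_p$.
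\end{definition}

\begin{lemma}\label{l:context}
Let $F,F'$ be formulas of the same type such that every call of $F$ is a call of $F'$. Then $GF=H$ implies $GF'=H$, for every formula $G$.
\end{lemma}
\begin{proof}
Let $w$ be fresh. We show that $U[F/w]=H_p$ implies $U[F'/w]=H_p$, for every $p$ and every $\lambda I$-term $U$ with free variables in $V_p\cup\{w\}$. The lemma is the case $U\equiv Gw$. The induction is lexicographic on the length of the longest reduction of $U[F/w]$, the size of $U[F/w]$, and the number of occurrences of $w$ in $U$.

If $U$ is an abstraction, or is headed by a symbol other than $w$, then $H_p$ has the same outer form. Apply the hypothesis to the body or to the arguments. If $U$ has a head redex, contract it and apply the hypothesis.

Finally let $U\equiv w\,U_1\dots U_k$. The term $F\,U_1\dots U_k$ has the same first two measures and a smaller third one. Hence $F\,U_1[F'/w]\dots U_k[F'/w]=H_p$. This is a call of $F$, and therefore of $F'$, as required.
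\end{proof}

\begin{lemma}\label{l:call}
A formula $J$ has a call iff $MJ=H$ for some formula $M$. If $(p;\vec U)$ is a call of $J$, one can take $M\equiv\lambda w.H[p:=w\,\vec U]$.
\end{lemma}
\begin{proof}
For a call, (F2) shows that $\vec U$ and $H_p$ have the same free variables. So the displayed $M$ is a formula, and $MJ=H[p:=J\vec U]=H$. Conversely, suppose $MJ=H$ and $J$ has no call. Lemma~\ref{l:context} then gives $Mc=H$ for a fresh constant $c$, contrary to (F2).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:sound}]
There are finitely many profiles, and equality is tested by normalization, so both algorithms terminate. The result of $\InvR$ is tested explicitly. The result of $\InvL$ is correct by Lemma~\ref{l:call}.
\end{proof}

\subsection{Idle Variables}

Let $F$ be a normal formula of type $A$, where $order(A)\le4$. Fix a call $(p;\vec U)$ of $F$. By (F2), the constants and free variables of $F$ and $\vec U$ occur in $H$. By (F1), all subterms of $F$ have types in $\T$. Give the bound variables of $F$ distinct fresh names.

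From the top down, we attach a list of terms $Z_N$ to each component $N$ of $F$, and a term $\theta(x)$ to each bound variable $x$. We write $N\theta$ for the result of applying $\theta$ to the free variables of $N$. Start with $Z_F=\vec U$.

\begin{enumerate}
\item Let $N\equiv\lambda x.M$. If $Z_N$ is empty, then $\theta(x)\equiv x$ and $Z_M$ is empty. Otherwise $\theta(x)$ is the first entry of $Z_N$, and $Z_M$ is the rest.
\item Let $N\equiv sN_1\dots N_k$. Take fresh variables $y_1,\dots,y_k$, and let $T_N$ be the normal form of $(s\theta)\,y_1\dots y_k\,Z_N$, with fresh bound names. For any term $Q$ put
\[Q^*\equiv Q[N_1\theta/y_1,\dots,N_k\theta/y_k].\]
Thus $T_N^*=N\theta\,Z_N$. An index $l$ is \emph{trivial for $N_i$} if every occurrence of $y_i$ in $T_N$ has an $l$-th argument $Q$, of a type $o\to o$, with $Q^*=I$. The length of $Z_{N_i}$ is the largest trivial index, or zero if there is none. Its entries are $I$ at the trivial indices and fresh variables elsewhere.
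\end{enumerate}
All these terms are $\lambda I$-terms, so each $y_i$ does occur in $T_N$.

\begin{definition}[Idle variable]
A bound variable $x$ of $F$ is \emph{idle} for the call if it has a type $o\to o$ and $\theta(x)\equiv I$.
\end{definition}

\begin{lemma}\label{l:count}
Every component of $F$ has at most $a+1+2a^2h$ free variables that are not idle for the call.
\end{lemma}
\begin{proof}
\emph{Step 1: what is counted.} In any term, call a bound variable \emph{rigid} if it is one of $u_1,\dots,u_j$ in a subterm $s\,\vec Q\,(\lambda u_1\dots u_j.Q')$, where $s$ is a constant, a free variable or, inductively, a rigid variable. The abstractor of a rigid variable is not the abstractor of a redex, and after a reduction step its copies are still rigid. In a normal term of base type, all bound variables are rigid.

We group occurrences into \emph{classes}. The occurrences of each free functional variable form one class. All occurrences of functional constants and functional rigid variables form one more. Since reduction of a $\lambda I$-term discards no argument, we have:
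\begin{quote}
$(\star)$\quad No class shrinks when a $\lambda I$-term of base type is brought to long form.
\end{quote}

For a component $N$, let $t_N$ be the long form of $N\theta\,Z_N\,\vec v$, where $\vec v$ are fresh variables that bring the term to base type. Let $n(N)$ be the number of occurrences of functional symbols in $t_N$, which is the total size of its classes. Let $m(N)$ be the size of its largest class.

\emph{Step 2: parents and children.} We claim that every child $M$ of $N$ satisfies
\begin{gather}
m(M)\le m(N),\label{e:m}\\
n(M)\le n(N)\quad\text{or}\quad 2\bigl(n(M)-a\,m(M)\bigr)\le n(N).\label{e:n}
\end{gather}
If $N$ is an abstraction, then $t_M$ and $t_N$ differ only in the names of variables. So let $N\equiv sN_1\dots N_k$ and $M\equiv N_i$.

Suppose $s\theta$ is a symbol. Then $Z_M$ is empty and $t_M$ is the body of the $i$-th argument of $t_N$. Each class of $t_M$ lies within a class of $t_N$, and both claims follow.

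Otherwise $s\theta$ is $I:o\to o$ or an entry of $\vec U$, so it has order at most three. Hence each $y_j$ has order at most two, and the arguments of $y_j$ have order at most one. This is the only use of the bound on the order of $A$.

Let $T$ be the long form of $T_N\vec v$. Then $T^*$ has long form $t_N$. The occurrences of $y_i$ in $T$ correspond to those in $T_N$. Up to renaming, their arguments are $\eta$-expansions of the old arguments or of variables. By (F3), $l$ is therefore trivial for $M$ iff $Q_l^*=_{\beta\eta}I$ at every occurrence $y_iQ_1\dots Q_r$ in $T$.

The initial abstractors of an argument of any $y_j$ bind only variables of base type. It follows, from the top down, that every functional bound variable of $T$ is rigid in $T^*$.

Let $\lambda x_1\dots x_r.t$ be the long form of $M\theta$, with $t$ of base type, so that $r\le a$. Since each $x_l$ has order at most one, the bound variables of $t$ are rigid for reasons that do not involve the $x_l$. Up to names, $t_M$ arises from $t$ by deleting the unary symbols $x_l$ with $l$ trivial. Let $\Lambda$ be the set of non-trivial $l$ with $x_l$ functional. Let $c_l$ be the number of occurrences of $x_l$ in $t$, and let $c$ be the number of occurrences in $t$ of functional symbols other than $x_1,\dots,x_r$. Then
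\[n(M)=c+\sum_{l\in\Lambda}c_l,\qquad c_l\le m(M)\quad(l\in\Lambda).\]

Form $S$ like $T^*$, but substitute $\lambda\vec x.t$ for $y_i$. This is a $\lambda I$-term with long form $t_N$, and it contains one copy of $t$ for each occurrence of $y_i$. By $(\star)$, every class of $t_M$ other than those of the $x_l$ has size at most $m(N)$. If $y_i$ occurs at least twice, $(\star)$ also gives $2c\le n(N)$, which implies the second alternative of (\ref{e:n}).

Now choose an occurrence $y_iQ_1\dots Q_r$ in $T$, and let $R_l$ be the long form of $Q_l^*$. Replace the corresponding subterm of $S$ by $t[R_1/x_1,\dots,R_r/x_r]$. The result $S'$ is again a $\lambda I$-term with long form $t_N$.

Suppose $l\in\Lambda$ and $R_l\not\equiv I$. Then $R_l$ contains a functional symbol. Otherwise its body would be a single symbol of base type, and the only $\lambda I$-abstraction of that form is $I$. This functional symbol is a constant, a free variable of $S'$, a functional bound variable of $T$, or a variable bound inside the body of $R_l$. In the last two cases it is rigid in $S'$. So its $c_l$ copies lie in a single class of $S'$, and $(\star)$ gives $c_l\le m(N)$.

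Every $l\in\Lambda$ has $R_l\not\equiv I$ at some occurrence of $y_i$, so (\ref{e:m}) follows. If $y_i$ occurs only once, the same $S'$ serves for all $l\in\Lambda$. Its classes then have total size at least $c+\sum_{l\in\Lambda}c_l$, and $n(M)\le n(N)$. This proves (\ref{e:n}).

\emph{Step 3: the bound.} The term $t_F$ is the long form of $H_p\vec v$, so $m(F)\le n(F)\le h$. By (\ref{e:m}), $m(N)\le h$ for all components $N$. By (\ref{e:n}) and induction from the top, $n(N)\le2ah$ for all $N$. The symbols of $t_N$ have types in $\T$, so $t_N$ has at most $1+a\,n(N)\le1+2a^2h$ symbol occurrences.

Let $x$ be free in $N$ and not idle. For at most $a$ such variables, $\theta(x)$ was taken from $\vec U$. For the others, the $\theta(x)$ are distinct variables, and they occur in $t_N$ by (F2). The bound follows.
\end{proof}

\subsection{Sharing Names among Idle Variables}

Let $X$ be a set of bound variables of $F$ with types of the form $o\to o$. Reserve a new variable $q_o:o\to o$ for each base type. Put $s^X\equiv q_o$ if $s\in X$ has type $o\to o$, and $s^X\equiv s$ for all other symbols. Translate components as follows.
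\begin{itemize}
\item $(sN_1\dots N_k)^X\equiv s^XN_1^X\dots N_k^X$.
\item If $x\notin X$, then $(\lambda x.M)^X\equiv\lambda x.M^X$.
\item Let $x\in X$ have type $o\to o$. If no member of $X$ of this type is free in $\lambda x.M$, then $(\lambda x.M)^X\equiv\lambda q_o.M^X$. Otherwise
\[(\lambda x.M)^X\equiv\lambda x.\,(\lambda q_o.M^X)\,(\lambda z.\,q_o(xz)).\]
\end{itemize}
By induction, $N^X$ is a $\lambda I$-term whose free variables are the $x^X$ with $x$ free in $N$. In particular, $F^X$ is a formula.

\begin{lemma}\label{l:share}
If all members of $X$ are idle for the call $(p;\vec U)$ of $F$, then $(p;\vec U)$ is a call of $F^X$.
\end{lemma}
\begin{proof}
Extend $\theta$ by $\theta(q_o)\equiv I$. We prove $N^X\theta\,Z_N=N\theta\,Z_N$ by induction on the component $N$. The lemma is the case $N\equiv F$.

Let $N\equiv\lambda x.M$. If $Z_N$ is empty, then $x\notin X$, and we apply the hypothesis under $\lambda x$. Otherwise the two sides reduce to $M^X\theta\,Z_M$ and $M\theta\,Z_M$. For $x\in X$ this uses the facts that $Z_N$ begins with $I$ and that $\lambda z.I(Iz)=I$.

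Let $N\equiv sN_1\dots N_k$, and note that $s^X\theta\equiv s\theta$. Substitute for the fresh variables of $Z_{N_i}$ in the hypothesis for $N_i$. This gives
\begin{equation}\label{e:sub}
N_i^X\theta\,\vec R=N_i\theta\,\vec R
\end{equation}
whenever $\vec R$ is at least as long as $Z_{N_i}$ and $R_l=I$ at all trivial indices. Define $Q^\dagger$ like $Q^*$, with $N_i^X\theta$ in place of $N_i\theta$. Then $Q^\dagger=Q^*$ for every component $Q$ of $T_N$, by induction on $Q$. The only case that is not immediate is $Q\equiv y_i\vec Q$. There (\ref{e:sub}) applies to $\vec R=\vec Q^{\,*}$, by the definition of trivial indices. Hence $N^X\theta\,Z_N=T_N^\dagger=T_N^*=N\theta\,Z_N$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:right}]
Let $F$ be a normal solution. Say that two calls $(p;U_1,\dots,U_k)$ of $F$ are similar if they have the same tuple $(p;\val{U_1},\dots,\val{U_k})$. Choose one call from each similarity class. This gives at most $K$ calls, and at least one by Lemma~\ref{l:call}. Let $X$ be the set of variables that are idle for all chosen calls.

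By Lemma~\ref{l:share}, the chosen calls are calls of $F^X$. By Lemma~\ref{l:model}, so are all calls similar to them. Lemma~\ref{l:context} now gives $GF^X=H$.

By Lemma~\ref{l:count}, each component of $F$ has at most $K(a+1+2a^2h)$ free variables outside $X$. So each subterm of $F^X$ has at most $W$ free variables. Rename the bound variables from the top down. At $\lambda x.M$, take one of the $W$ available names that differs from the names of the other free variables of $M$. All subterms of $F^X$ have types allowed in Section 4, so the renamed term is narrow.

The profiles of the parts of an application or abstraction, together with the abstracted variable, determine whether it is narrow and what its profile is. By induction, the list built by $\Cand$ therefore contains a term with the profile of any given narrow term. So some $F_0\in\Cand(H,A)$ has $\val{F_0}=\val{F^X}$. Then $\val{GF_0}=\val{GF^X}$, and Lemma~\ref{l:model} at the root gives $GF_0=H$.
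\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:left}]
By Lemma~\ref{l:call}, $G$ has a call $(p;U_1,\dots,U_k)$. By (F2), the free variables of the $U_i$ are free in $H_p$. Replacing them by constants gives formulas with $G\,U_1^\circ\dots U_k^\circ=H_p^\circ$. Each $A_i$ has order at most four. For $i=1,\dots,k$ in turn, apply Theorem~\ref{t:right} to $H_p^\circ$ and the normal form of
\[\lambda w.\,G\,U_1^\circ\dots U_{i-1}^\circ\,w\,U_{i+1}^\circ\dots U_k^\circ,\]
and replace $U_i^\circ$ by the resulting member of $\Cand(H_p^\circ,A_i)$. The equation holds after each replacement, so the search in $\InvL$ succeeds.
\end{proof}

\section{Proof of Undecidability}

Fix an instance of (R2), and call it \emph{positive} if $0^n\Rightarrow^*1^n$ for some $n>0$. Let $\Omega$ consist of $\Sigma$ and five new elements $\gen,\new,\old,L,R$. Let $\mathcal V$ be the group of subsets of $\Omega$, with symmetric difference as its sum. The \emph{signal} of $v\in\mathcal V$ is $v\cap\{L,R\}$, and its \emph{state} is $v\setminus\{L,R\}$. Put $\nu=4|\Omega|$ and
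\[\tau=\underbrace{\ty e\to\dots\to\ty e}_{\nu}\to\ty e,\qquad B=\tau\to\tau.\]

\subsection{Expressions and Their Values}

The \emph{operation variables} are $z:(B\to B)\to B$, $s:B\to B$, $\varepsilon:B$, and $r_\rho:B\to B$ for each rule $\rho$. Other variables $x$ of type $B$ are \emph{signal variables}. Write $[E_1,\dots,E_j]$ for $\lambda u.E_1(\cdots(E_ju))$, where $u:\tau$ and $j\ge0$. \emph{Expressions} are the terms
\[E::=x\mid\varepsilon\mid r_\rho E\mid sE\mid z(\lambda x.E)\mid[E_1,\dots,E_j].\]
We also admit $z\,r_\rho$ and $z\,s$, and treat them like $z(\lambda x.r_\rho x)$ and $z(\lambda x.sx)$.

Once subsets of $\{L,R\}$ are assigned to the signal variables, each expression has a value in $\mathcal V$.
\begin{itemize}
\item The value of $\varepsilon$ is $\{1\}$. The value of a bracket is the sum of the values of its entries.
\item Let $\rho$ be $ab\Rightarrow cd$, and let $E$ have value $v$. The value of $r_\rho E$ is
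\[\begin{cases}
v\cap\Sigma&\text{if $v$ has empty signal},\\
\{a\}&\text{if $v$ has signal $\{L\}$ and $c\in v$},\\
\{b\}&\text{if $v$ has signal $\{R\}$ and $d\in v$},\\
\emptyset&\text{otherwise}.
\end{cases}\]
\item Let $E$ have value $v$. The value of $sE$ contains $\gen$ iff $v$ has non-empty state. It contains each of $\new$ and $\old$ iff $0\in v$. It contains nothing else.
\item Let $E$ have values $v_\emptyset,v_L,v_R$ when $x$ is assigned $\emptyset,\{L\},\{R\}$. The value of $z(\lambda x.E)$ contains $\gen$ iff $\gen\in v_\emptyset$ and $\new\in v_R$. It contains $\new$ iff $\old\in v_L$, and $\old$ iff $\old\in v_\emptyset$. It contains nothing else.
\end{itemize}
A \emph{witness} is an expression with no free signal variable, exactly one occurrence of $\varepsilon$, and value $\{\gen,\new\}$.

\begin{lemma}\label{l:witness}
If there is a witness, the instance is positive. If the instance is positive, there is a witness that is a $\lambda I$-term and contains every operation variable.
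\end{lemma}
\begin{proof}
Use signal variables $x_1,x_2,\dots$. For $i\ge0$, let $E(i)$ be the value of $E$ when $x_{i+1}$ is assigned $\{L\}$, $x_i$ is assigned $\{R\}$ if $i\ge1$, and all others are assigned $\emptyset$.

Call $E$ \emph{$n$-good} if its free signal variables are among $x_1,\dots,x_n$ and
\[\old\in E(i)\ \text{ for }0\le i<n,\qquad\new\in E(n),\qquad\gen\in E(n+1).\]
The definitions give the following two equivalences, for expressions with free signal variables among $x_1,\dots,x_n$.
\begin{enumerate}
\item[(i)] $z(\lambda x_{n+1}.E)$ is $n$-good iff $E$ is $(n+1)$-good.
\item[(ii)] $sE$ is $n$-good iff $0\in E(i)$ for $0\le i\le n$ and $E(n+1)$ has non-empty state.
\end{enumerate}
Induction on expressions gives two more facts.
\begin{enumerate}
\item[(iii)] An expression without $\varepsilon$ always has empty state. So a bracket with exactly one $\varepsilon$ always has the state of the entry containing it.
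\item[(iv)] The signal of an expression is the sum of the values of a fixed set of its free signal variables. This holds because $\varepsilon,r_\rho,s,z$ produce no signal.
\end{enumerate}

We first prove a claim. \emph{Let $E$ have exactly one $\varepsilon$ and free signal variables among $x_1,\dots,x_n$. If $w_i\in E(i)\cap\Sigma$ for $0\le i\le n$, then $w_0\dots w_n\Rightarrow^*1^{n+1}$.}

Use induction on $E$. The case of $\varepsilon$ is clear, brackets are handled by (iii), and $s$ and $z$ produce no letters. Let $E\equiv r_\rho E'$, where $\rho$ is $ab\Rightarrow cd$. By (iv) there is $J\subseteq\{1,\dots,n\}$ such that $R\in E'(i)$ iff $i\in J$, and $L\in E'(i)$ iff $i+1\in J$. Since $E(0),\dots,E(n)$ are non-empty, $J$ has no two consecutive members. For $j\in J$ we get $w_{j-1}w_j=ab$, $c\in E'(j-1)$ and $d\in E'(j)$. At all other positions, $w_i\in E'(i)$. Apply $\rho$ at the disjoint places given by $J$, and use the hypothesis for $E'$. This proves the claim.

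Next, if some $n$-good $E$ has exactly one $\varepsilon$, the instance is positive. Use induction on $E$, for all $n$ at once. Brackets are handled by (iii), $z$ by (i), and $s$ by (ii) and the claim. The values of $\varepsilon$ and $r_\rho E'$ never contain $\new$. Since a witness is $0$-good, the first assertion follows.

Conversely, take a derivation $0^{n+1}\Rightarrow^*1^{n+1}$. Necessarily $n\ge1$. Let its $k$-th step, for $1\le k\le m$, apply $\rho_k$ at positions $j_k-1$ and $j_k$, counted from zero. Let $E_m$ be obtained by applying every $r_\rho$ once to $\varepsilon$, so that its value is always $\{1\}$. Put $E_{k-1}\equiv r_{\rho_k}[x_{j_k},E_k]$. By downward induction, $E_k(i)$ is the singleton of the letter at position $i$ after $k$ steps, for $i\le n$, and $E_k(n+1)=\{1\}$. By (i) and (ii), the expression
\[z(\lambda x_1.\cdots z(\lambda x_n.\,s[x_1,\dots,x_n,E_0])\cdots)\]
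is $0$-good. Its value omits $\old$, because $0\notin E_0(n+1)$. It is therefore a witness of the required kind.
\end{proof}

\subsection{Computing Values without Erasure}

Embed $\mathcal V$ in the alternating group on $\nu$ points by sending the singletons to double transpositions with disjoint supports. This alternating group is simple and non-abelian. For a permutation $\pi$, put
\[\langle\pi\rangle\equiv\lambda u\,y_1\dots y_\nu.\,u\,y_{\pi(1)}\dots y_{\pi(\nu)}\;:\;B.\]
Then $[\langle\pi_1\rangle,\dots,\langle\pi_j\rangle]=_{\beta\eta}\langle\pi_1\cdots\pi_j\rangle$ for all $j\ge0$.

Extend a function $\phi:\mathcal V^k\to\mathcal V$ arbitrarily to the alternating group. By (R1) it is given by a word, which can be found by enumeration. Replace inverses by positive powers, and append each variable raised to the order of the group, so that every variable occurs. Write the word as a bracket and abstract its variables. This gives a formula $\tilde\phi$ with
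\[\tilde\phi\,\langle v_1\rangle\dots\langle v_k\rangle=_{\beta\eta}\langle\phi(v_1,\dots,v_k)\rangle.\]
The clauses for $r_\rho$, $s$ and $z$ define unary functions $\phi_\rho,\phi_s$ and a ternary function $\phi_z$ on $\mathcal V$.

Take distinct constants $\mathtt f:\ty e\to\ty e$, $\mathtt c:\tau$, $\mathtt g:\ty e\to\ty e\to\tau$ and $\mathtt k_1,\dots,\mathtt k_\nu:\ty e$. Define three lists of formulas, with one entry for each operation variable:
\[\begin{array}{c|cccc}
&z&s&r_\rho&\varepsilon\\ \hline
C_0&\lambda k.kI&I&I&I\\
C_1&\lambda k.kI&I&I&\lambda u\,\vec y.\,\mathtt f(u\,\vec y)\\
C_2&\lambda k.\,\tilde\phi_z(k\langle\emptyset\rangle)(k\langle\{L\}\rangle)(k\langle\{R\}\rangle)&\tilde\phi_s&\tilde\phi_\rho&\langle\{1\}\rangle
\end{array}\]
Let $M^{(i)}$ result from a term $M$ by substituting $C_i$ for the operation variables. For $i=0,1$ we also substitute $I$ for each free signal variable. For $i=2$ we substitute $\langle v\rangle$ for a free signal variable with assigned value $v$. If an expression $E$ has value $v$ and $j$ occurrences of $\varepsilon$, induction on $E$ gives
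\begin{equation}\label{e:eval}
E^{(0)}=I,\qquad E^{(1)}=_{\beta\eta}\lambda u\,\vec y.\,\mathtt f^{\,j}(u\,\vec y),\qquad E^{(2)}=_{\beta\eta}\langle v\rangle.
\end{equation}
The first of these equalities does not use $\eta$.

\begin{lemma}\label{l:shape}
Let $M$ be a normal $\lambda I$-term without constants. Suppose its free variables are operation variables, signal variables or variables of type $\tau$.
\begin{enumerate}
\item[(a)] If $M:B$, then $M$ is an expression, or $M^{(0)}u$ is $\beta$-equal to an abstraction for fresh $u:\tau$.
\item[(b)] If $M:\tau$, then $M\equiv E_1(\cdots(E_ju))$ for expressions $E_i$ and a variable $u$, or $M^{(0)}$ is $\beta$-equal to an abstraction.
\end{enumerate}
\end{lemma}
\begin{proof}
We prove both parts together by induction on $M$.

(b) Abstractions and variables are immediate. By the types of the possible heads, any other $M$ is $M_1M_2$ with $M_1:B$ and $M_2:\tau$. If $M_1^{(0)}u$ equals an abstraction, so does $M^{(0)}$. Otherwise $M_1$ is an expression. Then $M^{(0)}=M_2^{(0)}$ by (\ref{e:eval}), and we apply (b) to $M_2$.

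(a) If $M\equiv\lambda u.M_1$, apply (b) to $M_1$. Expressions have no free variable of type $\tau$, and $u$ must occur. So in the first alternative the final variable is $u$, and $M$ is a bracket. The second alternative carries over directly.

By the types of the possible heads, the remaining forms of $M$ are $x$, $\varepsilon$, $z\,r_\rho$ and $z\,s$, which are expressions, and $r_\rho M_1$, $sM_1$ and $z(\lambda x.M_1)$ with $M_1:B$. In the last three cases $M^{(0)}=M_1^{(0)}$, and we apply (a) to $M_1$.
\end{proof}

\subsection{The Reduction}

\begin{proof}[Proof of Theorem~\ref{t:undec}]
Let $A$ be the type of a term $\lambda z\,s\,\vec r\,\varepsilon.E$ with $E:B$. The types $\tau$, $B$, $B\to B$ and $(B\to B)\to B$ have orders one, two, three and four, so $A$ has order five. Let $\pi$ be the permutation that represents $\{\gen,\new\}$. Let $G:A\to\tau$ be the normal form of
\[\lambda w.\;w\,C_0\,\bigl(\mathtt g\;(w\,C_1\,\mathtt c\,\vec{\mathtt k})\;(w\,C_2\,\mathtt c\,\vec{\mathtt k})\bigr).\]
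Let $H\equiv\mathtt g\,J_1J_2:\tau$, where
\[J_1\equiv\mathtt f(\mathtt c\,\mathtt k_1\dots\mathtt k_\nu),\qquad J_2\equiv\mathtt c\,\mathtt k_{\pi(1)}\dots\mathtt k_{\pi(\nu)}.\]
These are formulas of orders six and one, and they are computable from the instance.

Suppose the instance is positive, and let $E$ be the witness from Lemma~\ref{l:witness}. Then $F\equiv\lambda z\,s\,\vec r\,\varepsilon.E$ is a formula, and $GF=H$ by (\ref{e:eval}) and (F3).

Conversely, let $F$ be a formula with $GF=H$. Substituting $F$ for $w$ in the displayed body creates three copies of $F$, while no constant occurs more than twice in $H$. By (F2), $F$ has no constants. For fresh $u:\tau$, the normal form of $F\,C_0\,u$ is therefore $u$ or an abstraction. Since $H$ is not an abstraction, it is $u$. Consequently
\[F\,C_1\,\mathtt c\,\vec{\mathtt k}=J_1,\qquad F\,C_2\,\mathtt c\,\vec{\mathtt k}=J_2.\]
Let $E$ be the normal form of $F\,z\,s\,\vec r\,\varepsilon$. Since $E^{(0)}u=u$, Lemma~\ref{l:shape} shows that $E$ is an expression. It has no free signal variable. By (\ref{e:eval}), the first equation says that $\varepsilon$ occurs exactly once, and the second says that the value is $\{\gen,\new\}$. So $E$ is a witness, and the instance is positive by Lemma~\ref{l:witness}. By (R2), solvability of $G@F=H$ is undecidable.

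Finally, consider a call $(p;\vec U)$ of this same $G$. By (F2), $H_p$ contains $\mathtt g$. So $H_p$ is $\mathtt g$, $\mathtt gJ_1$ or $H$, which have order one and arities $\nu+2$, $\nu+1$ and $\nu$. The term $G\vec U$ has order six if $\vec U$ is empty, and arity $\nu+1-k$ if $\vec U$ has length $k\ge1$. Hence $p$ is the root and $\vec U$ is a single formula. By Lemma~\ref{l:call}, $F@G=H$ is solvable exactly when $G@F=H$ is. So this problem is undecidable as well.
\end{proof}

\end{document}
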